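# A Short Proof of the Running Time Bound for the Swendsen-Wang Bounding Chain

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Huber's bounding chain for the Swendsen-Wang process detects when all starting states have coalesced. His main theorem says that on a graph with $m$ edges and maximum degree $\Delta$, for edge parameter $p$ with $p(\Delta-1)<1/2$, detection occurs within $\lceil-\log_\gamma 2m\rceil$ steps with probability at least $1/2$, where $\gamma=\gamma(p,\Delta)<1$ is explicit. We give a short proof with the same $\gamma$, consisting of one graph search and two counts. It uses no randomness in the colors or in the ordering of the nodes, so the bound also holds with any fixed ordering.

## 1. INTRODUCTION

A Markov chain is useful for sampling only if one knows when to stop it. Bounding chains, due independently to Huber [6] and to Häggström and Nelander [5], supply a stopping rule. They follow all starting states at once and report when these have merged. Together with coupling from the past [11], this gives exact samples.

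Huber [8], building on [7], constructed such a chain for the Swendsen-Wang process and proved that it finishes in logarithmic time at high temperature. The chain keeps a set of uncertain edges, and the task is to show that this set shrinks on average. The difficulty is a factor of 2, since an uncertain edge appears able to spread uncertainty from both of its ends. The proof in [8] starts a branching process at each end, and then wins the factor back by averaging over a random ordering of the nodes.

Here the factor never appears. We search each cluster starting from its first node, whose color is certain. The search crosses an uncertain edge in at most one direction, and only nodes beyond such a crossing can have uncertain color. Counting these nodes gives Huber's constant exactly. Sections 2 and 3 define the two chains, and Section 4 contains the whole proof.

## 2. SWENDSEN-WANG

Let $(V,E)$ be a finite simple graph with $m\ge1$ edges and maximum degree $\Delta$. Fix $p\in(0,1)$ and an integer $Q\ge2$. The random cluster model [4] gives $A\subseteq E$ probability proportional to $p^{|A|}(1-p)^{|E\setminus A|}Q^{C(A)}$, where $C(A)$ counts the components of $(V,A)$. Coloring these components independently and uniformly gives the ferromagnetic $Q$-state Potts model.

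The Swendsen-Wang chain [12] has the random cluster model as its stationary distribution. We use the form given in [8]. All random choices are independent, and are made afresh at each step.

**Swendsen-Wang Step:** $(A,p,Q)$

1. **Draw** $U(e)$ uniformly from $[0,1]$ for each edge $e$
2. **Draw** $c(v)$ uniformly from $\{1,\dots,Q\}$ for each node $v$
3. **Draw** a uniform ordering of $V$, and write $\min S$ for the first node of a set $S$
4. **Set** $X(v)\leftarrow c(\min K)$ for each node $v$, where $K$ is the component of $(V,A)$ containing $v$
5. **Set** $A\leftarrow\{e=\{v,w\}\in E: X(v)=X(w),\ U(e)\le p\}$

Cooper and Frieze [3] proved rapid mixing on graphs of bounded degree for small $p$; a table in [8] shows that their range is somewhat smaller than Huber's. Nam and Sly [10, Section 3] gave a short path coupling proof of logarithmic mixing when $\mathrm{e}\Delta p\le1-1/\sqrt2$, using a different coupling. Like [8] and the present paper, they use the fact that the first node of a cluster gets the same color in the coupled copies. Other methods reach the tree uniqueness threshold, for the relaxation time on bounded degree graphs when $Q=2$ [1], and for the mixing time on random regular graphs [2]. These results do not bound the time at which the bounding chain finishes, and we know of no proof of that bound other than Huber's.

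## 3. BOUNDING CHAINS

A state of the bounding chain is a pair $(Y,Z)$ of disjoint edge sets. It *bounds* $A$ if $Y\subseteq A\subseteq Y\cup Z$. Call the components of $(V,Y)$ *blocks* and the components of $(V,Y\cup Z)$ *clusters*, and let $B_v$ be the block containing $v$. The following is the chain of [8], with its intermediate sets named $Y'$ and $Z'$.

**Swendsen-Wang Bounding Chain Step:** $(Y,Z,p,Q)$

1. **Draw** $U$, $c$ and the ordering as above
2. **Set** $G(v)\leftarrow\{c(\min B): B\text{ is a block in the cluster of }v,\ \min B\le\min B_v\}$ for each node $v$
3. **Set** $Y'\leftarrow\{\{v,w\}\in E: B_v=B_w,\text{ or }G(v)=G(w)\text{ is a singleton}\}$
4. **Set** $Z'\leftarrow\{\{v,w\}\in E: G(v)\cap G(w)\ne\varnothing\}\setminus Y'$
5. **Set** $Y\leftarrow\{e\in Y':U(e)\le p\}$ and $Z\leftarrow\{e\in Z':U(e)\le p\}$

Suppose that $(Y,Z)$ bounds $A$ and that both chains use the same random choices. The component of $v$ in $(V,A)$ is a union of blocks, contains $B_v$, and lies in the cluster of $v$. Hence $X(v)\in G(v)$. So every edge of $Y'$ is monochromatic under $X$, and every monochromatic edge lies in $Y'\cup Z'$. The new pair therefore bounds the new $A$.

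Start from $(Y_0,Z_0)=(\varnothing,E)$, which bounds every state. Write $U_t,Y'_t,Z'_t$ for the quantities used in step $t$, and $(Y_t,Z_t)$ for its result. If $Z_t=\varnothing$, then every starting state has been carried to $Y_t$, and we say that the chain has *detected complete coupling*.

## 4. BOUNDING CHAIN RUNNING TIME

We now prove Theorem 4.1 of [8].

**Theorem 4.1.** *Suppose that $p(\Delta-1)<1$, and let*

$$\gamma=p\left[\frac{\Delta-2}{1-p(\Delta-1)}+2\right].$$

*Then $\mathbf P(Z_t\neq\varnothing)\le m\gamma^t$ for all $t\ge1$. In particular, if $\gamma<1$, the bounding chain detects complete coupling within $\lceil-\log_\gamma 2m\rceil$ steps with probability at least $1/2$. The same is true if the orderings, the colors, or both are fixed arbitrarily in advance.*

*Proof.* Fix the orderings and colors of all steps, so that only the uniforms are random. Put $x=p(\Delta-1)$, so that

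$$\gamma=p\left[\Delta+(\Delta-2)\frac{x}{1-x}\right].$$

Let $t\ge1$. Given $Y'_t$ and $Z'_t$, we find the clusters of $(Y_t,Z_t)$ by a search that reads $U_t(e)$ only when it *tests* $e$. Starting with no node reached, repeat the following until all nodes are reached.

- If some untested edge $e\in Y'_t\cup Z'_t$ joins a reached node $v$ to an unreached node $w$, test one such edge (chosen by a fixed rule) *from* $v$. If $U_t(e)\le p$, then $w$ is reached, with *parent edge* $e$. In that case *mark* $w$ if $e\in Z'_t$ or if $v$ is marked.
- Otherwise take the first unreached node, in the ordering of step $t+1$, and declare it reached. It is an unmarked *root*.

Whenever a root is chosen, the nodes reached earlier form a union of clusters. So each root is the first node of its cluster.

Let $a$ be the number of marked nodes whose parent edge is in $Z_t$, so that $a\le|Z_t|$. Let $b$ be the number of other marked nodes. Their $b$ parent edges lie in $Y_t$ and have both ends marked.

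*Counting uncertain edges.* An unmarked node $v$ is joined to a root $r$ by a path in $Y_t$. Its block thus contains the first node of its cluster, and $G(v)=\{c(r)\}$ in step $t+1$. Two singletons are equal or disjoint, so by lines 3 and 4 every edge of $Z'_{t+1}$ has a marked end. The sum of the degrees of the marked nodes therefore counts each edge of $Z'_{t+1}$. It also counts twice each of the $b$ parent edges above, and these lie in $Y_t\subseteq Y'_{t+1}$, hence outside $Z'_{t+1}$. So

$$|Z'_{t+1}|\le\Delta(a+b)-2b\le\Delta|Z_t|+(\Delta-2)b.\tag{1}$$

*Counting marked nodes.* Each of the $b$ nodes is reached by a successful test from a marked node. At most $\Delta-1$ tests are made from any marked node, because its parent edge has already been tested. Whether $e$ is tested from a marked node is decided before $U_t(e)$ is read, so such a test succeeds with probability $p$. Summing over $e$ gives $\mathbf E[b]\le p(\Delta-1)\,\mathbf E[a+b]$, and hence

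$$\mathbf E[b]\le\frac{x}{1-x}\,\mathbf E|Z_t|.\tag{2}$$

The set $Z'_{t+1}$ is independent of $U_{t+1}$, so (1) and (2) give

$$\mathbf E|Z_{t+1}|=p\,\mathbf E|Z'_{t+1}|\le\gamma\,\mathbf E|Z_t|.$$

(If $\Delta=1$, then $x=0$ and $b=0$, so the sign of $\Delta-2$ does not matter.) Since $\mathbf E|Z_1|\le pm\le\gamma m$, we obtain $\mathbf P(Z_t\ne\varnothing)\le\mathbf E|Z_t|\le m\gamma^t$. Averaging over the orderings and colors preserves this bound. When $\gamma<1$, it is at most $1/2$ at $t=\lceil-\log_\gamma2m\rceil$. ∎

For $x<1$ we have $1-\gamma=(1-p)(1-2x)/(1-x)$. So the condition $\gamma<1$ says exactly that $p(\Delta-1)<1/2$.

**Remark.** Two conventions that are implicit in [8] have been written out, and neither can be dropped. First, the time must be rounded up, because $-\log_\gamma2m<1$ for very small $p$. Second, $p(\Delta-1)<1$ is the condition under which the branching process bound in [8] holds. To see that it is needed, take a connected graph with $\Delta\ge3$, take $Q\ge3$, and let $p$ be just above $\Delta/(2\Delta-2)$. Then $0<\gamma<1/(2m)$, which would promise detection in one step. But $Z'_1=E$ whenever the first two nodes draw different colors, so $\mathbf P(Z_1\ne\varnothing)\ge\frac23\cdot\frac78>\frac12$.

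We now compare the two proofs. The plan of showing that the number of uncertain edges contracts is Huber's, as is the degree count behind the coefficient $\Delta-2$. Inequality (2) plays the part of his branching process recursion. Reading edges only as a search meets them is a standard device in random graphs (see, for example, [9]).

What is new is to begin the search at the first node of a cluster, instead of at an uncertain edge, and to count only the nodes beyond an uncertain edge. This removes four parts of the argument in [8]:

- the fractional charges $g(e_1,e_2)$ between pairs of edges;
- the formula for $\mathbf P(|G(v)|>1)$, obtained by averaging over orderings and colors;
- the maximization over the number of blocks in a cluster;
- the comparison of a cluster with two branching processes.

It also avoids a delicate point. The formula for $\mathbf P(|G(v)|>1)$ in [8] treats the rank of a block in its cluster as uniform. Under a uniform ordering of the nodes, however, a block comes first with probability proportional to its size, so that step needs a further argument. The proof above does not use the distribution of the ranks.

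## 5. COUPLING FROM THE PAST

Attach independent random choices to the steps at all negative times. For $t=1,2,4,\dots$, run the bounding chain from $(\varnothing,E)$ at time $-t$ up to time $0$, reusing these choices, and stop once $Z$ is empty at time $0$. Propp and Wilson [11] showed that if the composition of the random steps of a finite ergodic chain from time $-t$ to time $0$ is almost surely constant for some $t$, then its value has the stationary distribution.

When $p(\Delta-1)<1/2$, the run of length $t$ fails with probability at most $m\gamma^t$. The procedure therefore stops almost surely, and the final $Y$ is an exact sample from the random cluster model. The Swendsen-Wang step has the same transition probabilities under every ordering of the nodes. By Theorem 4.1, one may thus use a single fixed ordering throughout, with the same guarantee.

## 6. CONCLUSIONS

Huber's running time bound follows from the two counts (1) and (2), with the same constant and over the same range $p(\Delta-1)<1/2$. We have not treated the other results of [8], namely the numerical improvement for $Q=2$ and the theorems on low temperatures, trees and cycles. Since our argument allows the worst possible colors, any improvement that depends on $Q$ would have to use their randomness.
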